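# Robust Contracting for Sequential Search with Many Known Projects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal hires an agent to search through independent risky projects. She knows some of them and ranks contracts by their worst-case profit over the rest. Durandard, Vaidya, and Xu characterize the optimal contracts when she knows one project. We characterize them when she knows any finite number, with arbitrary finite-mean prize distributions. The minimum debt level becomes a graduated schedule that rises with the agent's wage. The optimal guarantee is the largest value of finitely many linear programs when the known prizes have finite support, and an increasing limit of such values otherwise. With two known projects, recognizing an optimal contract is already coNP-hard. We also determine exactly when the full known surplus can be guaranteed, and we give sharp bounds on the loss from simpler forms of debt.

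## 1 Introduction

Investors who fund exploration usually know something about the options ahead. A biotechnology firm discloses a pipeline, and a startup presents both an ambitious plan and a fallback. Further options will be visible only to the people doing the work. How should an investor write a contract that makes use of everything she knows and remains safe against what she does not?

Durandard, Vaidya, and Xu (2025), henceforth DVX, answer this question when the principal knows one project. Their agent searches as in Weitzman (1979), has limited liability, and is paid according to the prize he delivers. Both parties are risk neutral, and prizes are independent. If the known project has prize distribution $F_0$, cost $c_0$, and surplus $s_0>0$, their Theorem 1 states that a contract $w$ maximizes worst-case profit if and only if

$$w(y)\le [y-s_0]^+\ \text{ for all } y,\qquad \mathbb E_{F_0}[w(y)]=c_0 .$$

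These are the *minimum debt level* (MDL) and *full surplus extraction* (FSE) conditions. For several known projects, DVX obtain necessary conditions, and they solve the case of unlimited resampling. They give no general characterization.

We provide one for every finite set of known projects. The new force is that rents protect the principal. A known project that leaves the agent no rent can be displaced by any unknown project that leaves him a little. The principal may therefore overpay for a good project in order to keep a modest fallback in play. Both MDL and FSE can then fail at the optimum.

Our first step is an exact formula for the guarantee of any contract, monotone or not (Proposition 1). It shows that the adversary never needs more than one safe project. Theorem 1 then characterizes the optimal contracts by a *graduated debt level*: the claim that the principal must retain rises with the wage she pays, starting from a strictly positive level. With one known project the schedule is flat, and we recover the theorem of DVX.

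Theorem 2 determines the optimal guarantee, which enters these conditions. When the known prizes have finite support, an optimal contract exists and is found by solving finitely many linear programs. For other distributions the guarantee is the increasing limit of these values under rounding, although we do not prove that it is always attained. Unless P = NP, the characterization cannot be replaced by a polynomial-time test, even with two known projects.

We then ask how much of the one-project solution survives. Theorem 3 gives a necessary and sufficient condition on primitives for guaranteeing the full known surplus, and it lists all contracts that do so. Proposition 2 shows that imposing MDL loses at most a factor of two, while pure debt loses at most a factor of $k$ with $k$ known projects. Both factors are sharp. Equity can beat every pure debt contract by a factor arbitrarily close to $k$.

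**Related Literature.** The model is that of DVX, who adapt the worst-case criterion of Carroll (2015) to search. We borrow two of their devices: crowding out by a safe project, and subtracting a constant from wages. They use safe projects to obtain necessary conditions. We show that safe projects exhaust the adversary's power for every contract and every finite known set. The proof uses the capped-value description of optimal search from Kleinberg, Waggoner, and Weyl (2016); see also Armstrong (2017) and Choi, Dai, and Kim (2018).

Ezra, Feldman, and Schlesinger (2024) and Hoefer, Schecker, and Schewior (2025) study contracts for search when all projects are known. Our linear programs adapt the former's division of contracts according to the ordering of wages and indices. The latter extract the full surplus by paying the excess of a prize over its project's index when project identity is contractible. We use that contract in Proposition 2(c), together with a threshold argument familiar from Samuel-Cahn (1984) and Kleinberg and Kleinberg (2018). Our approximation step hands the agent a small share of profit, as in Dütting, Roughgarden, and Talgam-Cohen (2021).

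## 2 Model

A project $a_i=(F_i,c_i)$ consists of a finite-mean distribution $F_i$ on $\mathbb R_+$ and a cost $c_i\ge0$. It is *free* if $c_i=0$, *costly* otherwise, and *safe* if $F_i$ is a point mass $\delta_y$. The agent holds a finite list $\mathcal A$ of projects with independent prizes $y_i\sim F_i$. He samples them one at a time, paying their costs, and returns one sampled prize or the prize zero. His strategy may depend on the whole history and on private randomization.

A contract is a Borel function $w:\mathbb R_+\to\mathbb R_+$. If $y$ is returned, the agent receives $w(y)$ and the principal keeps $\pi(y):=y-w(y)$. Both are risk neutral. Let $V_P(w\mid\mathcal A)$ be the principal's expected payoff when the agent searches optimally and breaks ties in her favor. A deterministic strategy attaining it exists by backward induction, since there are finitely many stages and finitely many moves at each.

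The principal knows that $\mathcal A$ contains $\mathcal A_0=\{a_1,\dots,a_k\}$. We assume that $s_i:=\mathbb E[y_i]-c_i$ is positive for some known project. Define

$$V_P(w):=\inf_{\mathcal A\supseteq\mathcal A_0}V_P(w\mid\mathcal A),\qquad V^*:=\sup_w V_P(w).$$

A contract is *robustly optimal* if $V_P(w)=V^*$. We write $V^*(\mathcal B)$ for the optimal guarantee when the known list is $\mathcal B$, so $V^*(\emptyset)=0$. Knowing more projects cannot hurt, and hence the one-project result of DVX gives $V^*\ge\max_i s_i>0$.

Two reductions will be in force. First, adding the project $(\delta_y,0)$ leaves the principal at most $y+\sum_{i\le k}\mathbb E[y_i]-w(y)$. We may therefore assume that $w(y)-y$ is bounded above, which makes all payoffs integrable.

Second, suppose $w(0)>0$. Every optimal strategy of the agent remains optimal under $[w-w(0)]^+$, and the principal saves $w(0)$. Thus optimal contracts have $w(0)=0$, and we consider only contracts with this property.

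## 3 Optimal Contracts

### 3.1 Agent's Response to a Contract

The *induced index* $\rho_i$ of a costly project is the unique solution of

$$\mathbb E\big[[w(y_i)-\rho_i]^+\big]=c_i .$$

It has the sign of $\mathbb E[w(y_i)]-c_i$. For a free project we set $\rho_i=\infty$. The *capped wage* is $\kappa_i:=\min\{w(y_i),\rho_i\}$, and the default prize zero has capped wage zero. For a given list of projects, let $K:=\max\{0,\max_i\kappa_i\}$. The next lemma is essentially due to Kleinberg, Waggoner, and Weyl (2016).

**Lemma 1.** *The agent's optimal payoff is $\mathbb E[K]$. A strategy is optimal if and only if, almost surely,*

- *(a) any sampled project with $w(y_i)>\rho_i$ is the one returned, and*
- *(b) the returned option has capped wage $K$.*

*Every optimal strategy also has the following property almost surely:*

- *(c) each sampled project has $\rho_i\ge K$.*

*Proof.* See Appendix A.1.

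Taking $w(y)=y$ gives the planner's problem. We denote its indices by $r_i$ and the maximal known surplus by

$$W:=\mathbb E[Z],\qquad Z:=\max\Big\{0,\ \max_{i\le k}\min\{y_i,r_i\}\Big\}.$$

From now on $K$ refers to the known list. Profit is surplus less the agent's payoff, which gives a first bound.

**Observation 1.** *For every contract, $V_P(w)\le V_P(w\mid\mathcal A_0)\le W-\mathbb E[K]$.*

### 3.2 Characterization of Optimal Contracts

Let $\sigma$ be an optimal strategy for $\mathcal A_0$, and let $Y_\sigma$ be the prize it returns. For $t,y\ge0$, define

$$G(t):=\mathbb P(K<t),\qquad \Pi_\sigma(t):=\mathbb E\big[\pi(Y_\sigma)\mathbf 1_{\{K\ge t\}}\big],\qquad H_\sigma(t,y):=\Pi_\sigma(t)+G(t)\pi(y).$$

Suppose an unknown project offers the agent net utility $t$. Then $G(t)$ is the probability that it displaces the known projects, and $\Pi_\sigma(t)$ is the profit that survives.

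Fix a deterministic principal-preferred optimal strategy $\sigma^*$ for $\mathcal A_0$, and drop the subscript when $\sigma=\sigma^*$. In particular, $H(0,y)=\Pi(0)=V_P(w\mid\mathcal A_0)$.

**Proposition 1.** *For every contract,*

$$V_P(w)=\inf_{y\ge0,\ 0\le t\le w(y)}H(t,y).\tag{1}$$

*Replacing $H$ by $H_\sigma$, for any optimal $\sigma$, gives a lower bound on $V_P(w)$. The infimum defining $V_P(w)$ can be restricted to $\mathcal A_0$ and to lists that add one safe project $(\delta_y,w(y)-t)$ with $0<t\le w(y)$.*

*Proof.* We begin with the lower bound. Fix $\mathcal A\supseteq\mathcal A_0$ and an optimal strategy $\tau$ for the unknown projects alone. Let $Y'$ be its returned prize and $T\ge0$ its maximal capped wage, so $T\le w(Y')$.

Give each move of $\sigma$ and $\tau$ a *level*. Sampling a project has the level of its index, and returning an option has the level of its capped wage. By Lemma 1, all moves of $\sigma$ have level at least $K$, and its last move has level exactly $K$. The same holds for $\tau$ and $T$.

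Merge the strategies by always executing the pending move of higher level, with ties going to $\sigma$, until a prize is returned. The merged strategy returns $Y_\sigma$ if $K\ge T$ and $Y'$ otherwise, so it satisfies (b).

To check (a), suppose it samples a known project with $w(y_i)>\rho_i$. Then $\sigma$ returns that project, and $K=\rho_i$. When the project was sampled, $\rho_i$ was at least the level of $\tau$'s pending move. Hence $K\ge T$, and the merged strategy returns it. For an unknown project the same reasoning gives $T>K$.

The merged strategy is therefore optimal. Since $(T,Y')$ is independent of $(K,Y_\sigma)$,

$$V_P(w\mid\mathcal A)\ge\mathbb E\big[H_\sigma(T,Y')\big]\ge\inf_{0\le t\le w(y)}H_\sigma(t,y).$$

For the upper bound, the case $t=0$ corresponds to $\mathcal A=\mathcal A_0$. Now let $0<t\le w(y)$ with $\mathbb P(K=t)=0$, and add the project $(\delta_y,w(y)-t)$, whose capped wage is $t$. Any optimal strategy $\tau$ for the enlarged list returns this project when $K<t$ and a known project when $K>t$.

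Construct a strategy for $\mathcal A_0$ as follows. Run $\tau$, only pretending to sample the safe project. If $\tau$ returns a known project, do the same. Otherwise run $\sigma^*$ from the start, reusing prizes already observed.

This strategy inherits (a) and (b) from $\tau$ and $\sigma^*$, so it is optimal and earns the principal no more than $\sigma^*$ does. It returns the same prize as $\sigma^*$ on $\{K<t\}$. Hence $\tau$ earns her at most $\Pi(t)$ on $\{K>t\}$, and at most $H(t,y)$ overall. Finally, $H$ is left-continuous in $t$, so $V_P(w)\le H(t,y)$ also holds at the countably many atoms of $K$. ∎

Formula (1) tells the principal how much she must keep whenever she pays a given wage. If $\mathbb P(K=0)>0$, define the *required claim* at a wage $u>0$ by

$$D_w(u):=\sup_{0<t\le u}\frac{V^*-\Pi(t)}{G(t)}.$$

This schedule is nondecreasing. It depends on $w$ only through the wages for prizes that the known projects produce.

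**Theorem 1.** *For any finite list of known projects, a contract $w$ is robustly optimal if and only if it satisfies the following two conditions.*

1. ***Surplus Extraction (SE):*** *$w(0)=0$, $\ \mathbb P(K=0)>0$, and $V_P(w\mid\mathcal A_0)\ge V^*$.*
2. ***Graduated Debt Level (GDL):*** *$y-w(y)\ge D_w(w(y))$ whenever $w(y)>0$.*

*For every optimal contract, $D_w\le V^*$, with equality at wages above $\operatorname{ess\,sup}K$. The initial debt level $d_w:=\inf_{u>0}D_w(u)$ is strictly positive, and*

$$w(y)\le[y-d_w]^+\ \text{ for all } y,\qquad d_w\ge\min_{i\le k}\big\{V^*-V^*(\mathcal A_0\setminus\{a_i\})\big\}.$$

*Proof.* See Appendix A.2.

A small wage can displace the known projects only when they offer the agent little. The principal can thus afford to retain less than $V^*$ at small wages. A wage above $\operatorname{ess\,sup}K$ can displace them always, and there she must retain all of $V^*$. The initial debt level is at least the smallest marginal value of a known project.

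With one known project, $V^*=s_1$, and SE forces $K=0$ almost surely. Then $\Pi(t)=0$ and $G(t)=1$ for $t>0$, so $D_w\equiv s_1$. The two conditions reduce to FSE and MDL. With several projects, the bound $w\le[y-d_w]^+$ strengthens the zero-wage region of DVX's Proposition 2 to a restriction on the entire contract.

**Example.** Let $k=2$. Project $i$ yields $h_i$ with probability $p_i$ and zero otherwise, where $h_1\ne h_2$. Write $b_i=c_i/p_i>0$, so that $r_i=h_i-b_i$, and suppose $r_1\ge r_2>0$. Then $W=p_1r_1+(1-p_1)p_2r_2$, and Appendix A.5 shows that

$$V^*=\max\big\{\,p_1r_1,\ \min\{r_2,W\},\ W-p_1b_2\,\big\}.\tag{2}$$

The principal can abandon the fallback, use it without protection, or protect project 1 with a rent.

Take $(h_1,p_1,c_1)=(21,0.1,0.1)$ and $(h_2,p_2,c_2)=(3,1,1)$. Then $W=3.8$ and $V^*=3.7$, whereas pure debt guarantees at most $2$. The optimal contracts have $w(3)=1$ and $w(21)=2$. Their required claim is $2$ for wages up to $1$, and $3.7$ for higher wages. At all other prizes, they are restricted only by the two-tier schedule

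$$w(y)\le\max\big\{\min\{[y-2]^+,1\},\ y-3.7\big\}.$$

### 3.3 The Optimal Guarantee

It remains to determine $V^*$. Suppose first that the known prizes have finite support. Let $S$ consist of these prizes and zero, and let $C$ be the set of costly known projects.

A *ranking* is a weak order $\succeq$ on the disjoint union of $S$ and $C$. Given realized prizes, represent project $i$ by the lower-ranked of $y_i$ and $i$, or by $y_i$ if the project is free. Represent the default option by the prize $0$. Let $e_K$ be a highest-ranked representative.

A deterministic strategy $\sigma$ is *consistent* with the ranking if, almost surely, it returns any sampled $i\in C$ with $y_i\succ i$, and its returned option has a highest-ranked representative. For each of the finitely many consistent pairs $(\succeq,\sigma)$, consider the following linear program. Its variables are $v$, wages $(x_y)_{y\in S}$, and indices $(x_i)_{i\in C}$.

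$$
\begin{aligned}
\max\ v\quad\text{s.t.}\quad
&x_0=0,\qquad x_y\ge0\ \ (y\in S),\qquad x_e\ge x_{e'}\ \ (e\succeq e'),\\
&\sum_{y\in S:\ y\succ i}F_i(\{y\})(x_y-x_i)=c_i\qquad(i\in C),\\
&\mathbb E\big[(Y_\sigma-x_{Y_\sigma})\mathbf 1_{\{e_K\succeq e\}}\big]+(y-x_y)\,\mathbb P(e_K\prec e)\ge v\qquad(y\in S,\ y\succeq e\succeq0).
\end{aligned}\tag{3}
$$

For general distributions, let $g_n(y):=\min\{n,2^{-n}\lfloor2^ny\rfloor\}$. Obtain $\mathcal A_0^n$ from $\mathcal A_0$ by replacing each prize $y_i$ with $g_n(y_i)$.

**Theorem 2.**

- *(a) If the known prizes have finite support, an optimal contract exists, and $V^*$ is the largest value of the programs (3). A contract is optimal if and only if its wages on $S$ come from a solution with value $V^*$ and it satisfies GDL outside $S$.*
- *(b) For arbitrary finite-mean distributions, $V^*(\mathcal A_0^n)$ is nondecreasing in $n$ and converges to $V^*$.*
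- *(c) With $k=2$, finite supports, and rational data, computing $V^*$ is NP-hard. Deciding whether a given pure debt contract $[y-z]^+$ is robustly optimal is coNP-hard.*

*Proof.* See Appendix A.3.

The difficulty in (c) has an economic source. Any positive wage on a prize can stop valuable search, which acts as a fixed charge for rewarding that prize. Robustness limits the wage on each prize, so the principal cannot concentrate all rewards on one of them. She faces a knapsack problem.

### 3.4 Discussion of Assumptions

**Tie-breaking.** The value $V^*$ does not depend on favorable tie-breaking. Under $w+\alpha\pi$, with $\alpha\in(0,1)$, the agent maximizes his original payoff plus $\alpha$ times the principal's. Every best response therefore gives her at least $(1-\alpha)V_P(w)$.

**Scope.** Independence is used in the merging argument. The principal offers one deterministic contract, and we do not study menus or lotteries. For infinite supports we leave open whether an optimal contract always exists. Proposition 1 still evaluates every contract, and the proof of Theorem 2(b) constructs contracts arbitrarily close to optimal.

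## 4 Extensions

### 4.1 Full Surplus Extraction

With one known project, the principal can always guarantee the entire known surplus. We now determine when she can do so with several.

Call a labeling of the known projects *efficient* if $r_1\ge\dots\ge r_k$. Set $r_{k+1}=0$, $M_0=0$, and $M_i=\max\{y_1,\dots,y_i\}$. Project $i$ is *needed* if $\mathbb P(M_{i-1}<r_i)>0$. For a needed project, define

$$\ell_i:=\max\big\{r_{i+1},\ \operatorname{ess\,sup}(M_{i-1}\mid M_{i-1}<r_i)\big\}.$$

Prizes of project $i$ below $\ell_i$ are those that efficient search may discard. Let $\nu=\sum_iF_i$ and $f_i=dF_i/d\nu$. Let $Q$ be the set of $y$ such that $y\ge\ell_i$ for every needed $i$ with $f_i(y)>0$.

**Theorem 3.** *A contract guarantees $W$ if and only if, for some efficient labeling,*

1. *$w(y)\le[y-W]^+$ for all $y$;*
2. *$\mathbb E[w(y_i)]\le c_i$ for all $i$, with equality for needed projects;*
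3. *$w=0$ holds $F_i$-almost everywhere on $[0,\ell_i)$ for each needed project.*

*Such a contract exists if and only if, for some efficient labeling,*

$$\sum_i\lambda_ic_i\le\int_Q[y-W]^+\Big[\sum_i\lambda_if_i(y)\Big]^+d\nu(y)\tag{4}$$

*for all $\lambda\in\mathbb R^k$ whose coordinates are nonpositive on projects that are not needed. In that case $V^*=W$, and conditions 1–3 describe all optimal contracts.*

*Proof.* See Appendix A.4.

The first two conditions extend MDL and FSE. The third is vacuous when $k=1$. It forbids paying for prizes that should be discarded. If all known projects have the same index $r$, then $[y-r]^+$ meets all three conditions.

### 4.2 Simple Contracts

Let $V^{\mathrm{MDL}}$ be the supremum of the $v\ge0$ for which some contract $w\le[y-v]^+$ guarantees $v$. Let $V^{\mathrm{debt}}$ be the supremum of the guarantees of $[y-z]^+$ over $z\in[0,\infty]$.

Call the known projects *distinguishable* if there are disjoint Borel sets $S_i\subseteq(0,\infty)$ with $F_i(S_i\cup\{0\})=1$. This holds for finite supports whenever no two projects share a positive prize.

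**Proposition 2.**

- *(a) $V^{\mathrm{MDL}}\ge V^*/2$.*
- *(b) $V^{\mathrm{debt}}\ge V^*/k$.*
- *(c) If the known projects are distinguishable, $V^*\ge W/2$.*

*The constants in (a) and (c) are sharp already for $k=2$. The constant in (b) is sharp for every $k$, even if $V^*$ is replaced by the best guarantee of an equity contract $\alpha y$.*

*Proof.* See Appendix A.5.

Thus the minimum debt condition remains approximately right however many projects are known. Pure debt does not, because one threshold cannot make good use of projects on very different scales.

## Appendix A: Proofs Omitted from the Main Text

### A.1 Proof of Lemma 1

Let $O_i$ indicate that project $i$ is sampled and $R_i\le O_i$ that it is returned. The indicator $O_i$ is determined by the other prizes and the agent's randomization. Hence $\mathbb E[c_iO_i]=\mathbb E[O_i[w(y_i)-\rho_i]^+]$, and the agent's payoff equals

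$$\mathbb E\Big[\sum_iR_i\kappa_i\Big]-\mathbb E\Big[\sum_i(O_i-R_i)[w(y_i)-\rho_i]^+\Big]\le\mathbb E[K].$$

Equality holds exactly under (a) and (b). Weitzman's rule satisfies both: sample in decreasing order of index until the best wage in hand is at least the next index, and return a prize with that wage.

Property (c) is immediate for free projects. For a costly project, the event $\{O_i=1,\ K>\rho_i\}$ does not depend on $y_i$, because $\kappa_i\le\rho_i$. Also $\mathbb P(w(y_i)>\rho_i)>0$. If the event had positive probability, (a) would force the return of project $i$ with capped wage below $K$ with positive probability. This contradicts (b). ∎

### A.2 Proof of Theorem 1

We first record the effect of lowering all wages. Neither this lemma nor Proposition 1 uses the positive-surplus assumption.

**Lemma 2.** *Let $0\le\theta<\infty$ and $w'=[w-\theta]^+$.*

- *(i) $V_P(w')\ge\min\{V_P(w)+\theta,\ \Pi(\theta)\}$.*
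- *(ii) If every known project has $\rho_i\ge\theta$, then $V_P(w')\ge V_P(w)+\mathbb E[\min\{K,\theta\}]$.*

*Proof.* Primes denote quantities under $w'$. We have $\rho_i'=\rho_i-\theta$ if $\rho_i\ge\theta$, and $\rho_i'<0$ otherwise. Thus $K'=[K-\theta]^+$.

Let $\sigma'$ follow $\sigma^*$, except that it stops and returns zero if told to sample a project with $\rho_i<\theta$. By (c), this happens only when $K<\theta$. In that event $K'=0$. Moreover, no project already sampled has $w(y_i)>\rho_i$, since that would give $K=\rho_i\ge\theta$. So $\sigma'$ satisfies (a) and (b) under $w'$.

On $\{K\ge\theta\}$, the strategy returns $Y$ and the principal saves $\theta$. Therefore

$$H'_{\sigma'}(t,y)=H(t+\theta,y)+\theta\ge V_P(w)+\theta\qquad\text{for }0<t\le w'(y).$$

On $\{K<\theta\}$, it returns a prize with zero wage under $w'$. Hence $\Pi'_{\sigma'}(0)\ge\Pi(\theta)$, and Proposition 1 gives (i).

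Under the hypothesis of (ii), $\sigma'=\sigma^*$. Since $w(Y)\ge K$,

$$\Pi'_{\sigma'}(0)=\Pi(0)+\mathbb E[\min\{w(Y),\theta\}]\ge V_P(w)+\mathbb E[\min\{K,\theta\}].$$

Proposition 1 gives (ii). ∎

**Part 1: SE and GDL imply optimality.** SE gives $H(0,y)\ge V^*$. GDL gives $H(t,y)\ge V^*$ for $0<t\le w(y)$. Now apply (1).

**Part 2: Optimality implies SE and GDL.** Let $w$ be optimal. Then $w(0)=0$ and $\Pi(0)\ge V^*$. Define

$$\mathcal B:=\{a_i\in\mathcal A_0:\mathbb E[w(y_i)]>c_i\},\qquad \Pi_+:=\mathbb E\big[\pi(Y)\mathbf 1_{\{K>0\}}\big].$$

Projects in $\mathcal B$ have $\rho_i>0$ and $\mathbb P(\kappa_i>0)>0$. The others have $\kappa_i\le0$ almost surely. We have $\mathcal B\ne\mathcal A_0$, since otherwise Lemma 2(ii) would strictly improve $w$. We claim that

$$\Pi_+<V^*\qquad\text{and}\qquad\Pi_+\le V^*(\mathcal B).\tag{5}$$

If $\mathcal B$ is empty, then $\Pi_+=0$ and the claim holds. Otherwise, define a strategy for $\mathcal B$ by running $\sigma^*$ with private simulations of the missing projects. Return zero whenever $\sigma^*$ would return a simulated prize, which happens only if $K=0$.

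This strategy satisfies (a) and (b), and it has the same $H(t,y)$ for $t>0$. On $\{K=0\}$ it returns a prize with zero wage, because all indices in $\mathcal B$ are positive. By Proposition 1, $w$ guarantees at least $\min\{V^*,\Pi_+\}$ when only $\mathcal B$ is known. Lemma 2(ii), applied to $\mathcal B$ with a small $\theta>0$, gives

$$V^*\ge V^*(\mathcal B)>\min\{V^*,\Pi_+\}.$$

This proves (5).

If $\mathbb P(K=0)=0$, then $\Pi_+=\Pi(0)\ge V^*$, contrary to (5). So SE holds. Rearranging $H(t,y)\ge V^*$ gives GDL.

**Part 3: The schedule.** Letting $t\downarrow0$ and using (5), we obtain

$$d_w=\frac{V^*-\Pi_+}{\mathbb P(K=0)}>0,\qquad d_w\ge V^*-V^*(\mathcal B).$$

The stated lower bound follows because $\mathcal B$ omits some project. GDL then gives $w(y)\le[y-d_w]^+$.

Suppose $D_w(u)>V^*$ for some $u$. Then $\Pi(t)<V^*\,\mathbb P(K\ge t)$ for some $t>0$. Since $w(Y)\ge K$, some prize $y$ has $w(y)\ge t$ and $\pi(y)<V^*$. This gives $H(t,y)<V^*$, a contradiction.

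Finally, $\Pi(t)=0$ and $G(t)=1$ for $t>\operatorname{ess\,sup}K$. So $D_w=V^*$ at these wages. ∎

### A.3 Proof of Theorem 2

**Proof of (a).** Given a contract $w$, rank prizes and costly projects by their wages and indices. Lemma 1 makes $\sigma^*$ consistent with this ranking. By (1), the wages, the indices, and $v=V_P(w)$ are feasible in the corresponding program.

Conversely, take a feasible point of any program. Let $w(y)=x_y$ on $S$ and $w=0$ elsewhere. The ordering and index constraints imply $\rho_i=x_i$ and $K=x_{e_K}$. Consistency implies (a) and (b), so $\sigma$ is optimal.

The last constraint with $y=e=0$ gives $\Pi_\sigma(0)\ge v$. For $0<t\le w(y)$, let $e$ be a lowest-ranked element with $x_e\ge t$. Then $y\succeq e\succ0$ and $\{K\ge t\}=\{e_K\succeq e\}$, so $H_\sigma(t,y)\ge v$. Proposition 1 yields $V_P(w)\ge v$.

Each feasible program is thus bounded by $W$ and attains its value. The largest of these values is $V^*$. Changing wages outside $S$ affects neither SE nor $D_w$, so Theorem 1 gives the description of all optimal contracts.

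**Proof of (b).** Let $\hat w$ be a contract for $\mathcal A_0^n$. The contract $\hat w\circ g_n$ induces the same capped wages on $\mathcal A_0$. Any optimal strategy for the rounded problem remains optimal, and each prize leaves the principal weakly more. Proposition 1 gives $V^*(\mathcal A_0^n)\le V^*$. Since $g_n=g_n\circ g_{n+1}$, the same argument shows that the sequence is nondecreasing.

For the reverse inequality, fix $w$ with $v:=V_P(w)>0$ and fix $\alpha\in(0,1)$. Put $w_\alpha=w+\alpha\pi$ and $\nu=\sum_iF_i$. At each grid point $0<x<n$ with $\nu(g_n=x)>0$, let $\hat w_n(x)$ be the $\nu$-average of $w_\alpha$ over $\{g_n=x\}$. Set $\hat w_n=0$ elsewhere.

The integral of $w_\alpha$ over the two omitted cells, $[0,2^{-n})$ and $[n,\infty)$, tends to zero because $w_\alpha(0)=0$. The martingale convergence theorem therefore gives

$$\eta_n:=2^{-n}+\int\big(|\hat w_n(g_n(y))-w_\alpha(y)|+|g_n(y)-y|\big)\,d\nu(y)\longrightarrow0 .$$

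By Proposition 1, it suffices to evaluate $\hat w_n$ on $\mathcal A_0^n$, possibly with one safe project of prize $x$ and capped wage $t\in(0,\hat w_n(x)]$. Choose $y$ with $g_n(y)=x$ and $w_\alpha(y)\ge\hat w_n(x)$. Let $\mathcal A$ add $(\delta_y,w_\alpha(y)-t)$ to $\mathcal A_0$. If there is no safe project, let $\mathcal A=\mathcal A_0$.

A safe project reveals nothing, so we may restrict attention to strategies that sample it only just before returning it. Such a strategy for $\mathcal A$ can also be evaluated in the rounded scenario. Seeing unrounded prizes does not raise the agent's optimal payoff there, by the bound in Lemma 1. Relative to $(w_\alpha,\mathcal A)$, the rounded scenario changes his payoff by at most $\eta_n$ and lowers hers by at most $\eta_n$.

Write $U$ and $P$ for the agent's and the principal's payoffs under $(w,\mathcal A)$. Let $\tau$ be a principal-preferred optimal strategy there, and let $\hat\sigma$ be optimal in the rounded scenario. The agent's payoff under $w_\alpha$ is $U+\alpha P$, so

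$$U(\hat\sigma)+\alpha P(\hat\sigma)\ge U(\tau)+\alpha P(\tau)-2\eta_n .$$

Since $U(\hat\sigma)\le U(\tau)$ and $P(\tau)\ge v$, we get $P(\hat\sigma)\ge v-2\eta_n/\alpha$. The principal's payoff under $w_\alpha$ is $(1-\alpha)P$. Hence

$$V^*(\mathcal A_0^n)\ge(1-\alpha)(v-2\eta_n/\alpha)-\eta_n .$$

Let $n\to\infty$, then $\alpha\downarrow0$, and take the supremum over $w$.

**Proof of (c).** We reduce from Partition, which is NP-complete (Karp, 1972). Given positive integers $n_1,\dots,n_m$ with sum $N$, put $q_j=n_j/N$ and $q(J)=\sum_{j\in J}q_j$. The question is whether $q(J)=1/2$ for some $J$. Set

$$\gamma=\frac1{2N},\qquad\zeta=\frac\gamma{100},\qquad\mu=\frac\zeta{100},\qquad z_j=2+\zeta+\frac{j\zeta}m .$$

Every $q(J)-1/2$ is an integer multiple of $\gamma$. The two known projects are as follows, with all remaining probability on zero.

| Project | Cost | Probability of prize $4$ | Probability of prize $z_j$ |
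|---|---|---|---|
| 1 | $0$ | $1/4$ | $\varepsilon q_j$ |
| 2 | $\mu/2$ | $\mu$ | $\mu q_j$ |

Here $s_2=\mu(7/2+\sum_jq_jz_j)\in(5\mu,6\mu)$, and $\varepsilon$ solves the linear equation

$$\big(\tfrac34-\varepsilon\big)s_2+\tfrac34\varepsilon\mu(1-\gamma)=\tfrac12\varepsilon.\tag{6}$$

It follows that $0<\varepsilon<9\mu$ and $1<s_1<1+\zeta$. All data have polynomial size. By (1), the debt contract $[y-4]^+$ guarantees exactly $s_1$. It suffices to show that $V^*>s_1$ if and only if a partition exists.

*A partition gives $V^*>s_1$.* Suppose $q(J)=1/2$. Pay $1$ on $\{z_j:j\in J\}$ and zero elsewhere. Then $\rho_2=0$ and $\mathbb E[K]=\varepsilon/2$.

The following strategy is optimal. Sample project 1, and continue if its prize is zero or an unpaid $z_j$. Return a paid prize if there is one, and otherwise the largest prize.

Continuing adds surplus $s_2$ after a zero, and at least $\mu(3/2-3\zeta)$ after an unpaid $z_j$. By (6),

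$$\Pi_\sigma(0)-s_1\ge\big(\tfrac34-\varepsilon\big)s_2+\tfrac12\varepsilon\mu\big(\tfrac32-3\zeta\big)-\tfrac12\varepsilon=\varepsilon\mu\big(\tfrac34\gamma-\tfrac32\zeta\big)>0 .$$

Every paid prize leaves the principal at least $1+\zeta$, so $H_\sigma(t,y)\ge1+\zeta>s_1$ for $0<t\le w(y)$. Proposition 1 gives $V_P(w)>s_1$.

*$V^*>s_1$ gives a partition.* Suppose $V_P(w)>s_1$. Project 2 must be sampled with positive probability, so $\rho_2\ge0$. Since $\rho_1=\infty$, Lemma 2(ii) lets us assume $\rho_2=0$. Write $h=w(4)$ and $J=\{j:w(z_j)>0\}$. Then

$$h+\sum_jq_jw(z_j)=\tfrac12,\qquad K=w(y_1),\qquad\mathbb E[K]=\tfrac12\varepsilon+\big(\tfrac14-\varepsilon\big)h .$$

By Lemma 1(c), project 2 is sampled only when $w(y_1)=0$. Relative to returning $y_1$, it adds expected surplus at most $s_2$ when $y_1=0$, at most $3\mu/2$ when $y_1=z_j$, and nothing when $y_1=4$. Using (6) again,

$$0<\Pi(0)-s_1\le\tfrac32\varepsilon\mu\Big(\frac{1+\gamma}2-q(J)\Big)-\big(\tfrac14-\varepsilon\big)h .$$

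Thus $q(J)<1/2+\gamma$ and $h<\zeta$.

Let $u=\max_jw(z_j)$, attained at $z_{j^*}$. We have $u\ge1/2-h>h$. On $\{K\ge u\}$ the returned prize is some $z_j$ with wage $u$. Therefore

$$s_1<H(u,z_{j^*})\le2+2\zeta-u,$$

which gives $u<1+2\zeta$. Consequently,

$$q(J)\ge\frac{1/2-h}{u}>\frac{1/2-\zeta}{1+2\zeta}\ge\frac12-2\zeta>\frac12-\gamma .$$

So $q(J)=1/2$. ∎

### A.4 Proof of Theorem 3

**Sufficiency.** Condition 2 gives $K=0$ almost surely. Consider the efficient strategy that samples project $i$ exactly when $M_{i-1}<r_i$ and returns the largest prize.

By condition 3, a sampled prize with a positive wage almost surely satisfies $y_i\ge\max\{M_{i-1},r_{i+1}\}$. It therefore ends the search and is returned. The agent's payoff is

$$\sum_i\mathbb P(M_{i-1}<r_i)\big(\mathbb E[w(y_i)]-c_i\big)=0,$$

so the strategy is optimal and the principal earns $W$ on $\mathcal A_0$. For $0<t\le w(y)$, condition 1 gives $H(t,y)=\pi(y)\ge W$. Apply (1).

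**Necessity.** Suppose $V_P(w)=W$. By Observation 1, $K=0$ almost surely and $\sigma^*$ is efficient. Hence $\mathbb E[w(y_i)]\le c_i$ for all $i$, and (1) gives condition 1.

Let $I=\{i:\mathbb E[w(y_i)]=c_i\}$. By Lemma 1(c), $\sigma^*$ samples only projects in $I$. Define

$$\beta_i:=\inf\big\{x:F_i(\{y\le x:w(y)>0\})>0\big\}.$$

Label projects by decreasing $r_i$. Within ties, put the members of $I$ first, in decreasing order of $\beta_i$. Free projects have zero wages almost surely, so they satisfy conditions 2 and 3. It remains to show that every needed costly project has $i\in I$ and $\beta_i\ge\ell_i$.

Fix such an $i$, and let $\Omega=\{M_{i-1}<r_i\}$. Let $j$ be the first project outside $\{1,\dots,i-1\}$ that $\sigma^*$ samples. Whether $j$ exists, and which project it is, depend only on $y_1,\dots,y_{i-1}$.

Independently of those prizes, $y_i>r_i$ with positive probability, and then $Z\ge r_i$. Apply Lemma 1(b) and (c) to the planner. Almost surely on $\Omega$, the project $j$ exists and has $r_j=r_i$. Since $j\ge i$ and $j\in I$, our labeling gives $i\in I$ and $\beta_j\le\beta_i$. Also $\rho_j=0$.

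Suppose $\beta_i<x<\ell_i$. Conditional on $y_1,\dots,y_{i-1}$ in $\Omega$, there is positive probability that $y_j\le x$ and $w(y_j)>0$. Lemma 1(a) then forces the agent to return $y_j$. There are two cases.

- If $x<\operatorname{ess\,sup}(M_{i-1}\mid\Omega)$, restrict to $\Omega\cap\{M_{i-1}>x\}$. There $Z\ge M_{i-1}>x$.
- Otherwise $x<r_{i+1}$, so $i<k$. Choose $l\in\{i,i+1\}\setminus\{j\}$. With positive conditional probability, independently of $y_j$, we have $y_l>r_l$. Then $Z\ge r_{i+1}>x$.

In either case, the returned prize is below $Z$ with positive probability. This contradicts efficiency.

**The condition on primitives.** Fix an efficient labeling. Up to $\nu$-null sets, conditions 1 and 3 say that $w=\varphi\,[y-W]^+\mathbf 1_Q$ for some measurable $\varphi$ with values in $[0,1]$.

The set of these $\varphi$ is convex and weak-* compact in $L^\infty(\nu)$. The attainable vectors $(\mathbb E[w(y_i)])_i$ therefore form a compact convex set, whose support function is the right side of (4).

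Condition 2 requires this set to meet the closed convex set of vectors $x\le c$ with $x_i=c_i$ for needed $i$. The infimum of $\lambda\cdot x$ over the latter set is $\lambda\cdot c$ for the $\lambda$ specified in the theorem, and $-\infty$ for all others. By strict separation, the two sets meet exactly when (4) holds. ∎

### A.5 Proofs of Equation (2) and Proposition 2

**Equation (2).** For the upper bound, there are three cases.

- If $w(h_2)<b_2$, project 2 is never sampled, and the guarantee is at most $p_1r_1$.
- If $w(h_2)\ge b_2$ and $\rho_1<w(h_2)$, then $K<w(h_2)$ surely. Formula (1) bounds the guarantee by $\pi(h_2)\le r_2$, and Observation 1 bounds it by $W$.
- If $\rho_1\ge w(h_2)\ge b_2$, then $\mathbb E[K]\ge p_1\rho_1\ge p_1b_2$, and the guarantee is at most $W-p_1b_2$.

For the lower bound, let $(w(h_1),w(h_2))$ be $(b_1,0)$, $(b_1,b_2)$, or $(b_1+b_2,b_2)$, with zero wages elsewhere. By (1), these contracts guarantee, respectively,

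$$p_1r_1,\qquad\min\{r_2,W\},\qquad\min\{W-p_1b_2,\ r_1-b_2\}.$$

If $r_1-b_2<W-p_1b_2$, then $r_1-b_2<p_2r_2$. It follows that $W-p_1b_2<p_2r_2\le\min\{r_2,W\}$, so the second contract already does better. This proves (2).

In the numerical example only the third case can reach $3.7$, and it does so only with $\rho_1=w(h_2)=1$. Then $\Pi(t)=1.9$ and $G(t)=0.9$ on $(0,1]$, which gives the stated schedule.

**Proposition 2(a).** Let $v=V_P(w)>0$ and $\theta=\sup\{w(y):\pi(y)<v/2\}$. If $\pi(y)<v/2$, then (1) gives

$$v\le H(w(y),y)\le\Pi(w(y))+v/2 .$$

Since $\Pi(t)\to0$ as $t\to\infty$, the number $\theta$ is finite. Left continuity gives $\Pi(\theta)\ge v/2$.

By Lemma 2(i), $w'=[w-\theta]^+$ guarantees at least $v/2$. Whenever $w'(y)>0$, we have $\pi(y)\ge v/2$, so $w'\le[y-v/2]^+$. Taking the supremum over $w$ proves the bound.

For sharpness, take the example with $p_1=\varepsilon$, $r_1=1/\varepsilon$, $b_1=2$, and $p_2=r_2=b_2=1$. By (2), $V^*\ge2-2\varepsilon$. A contract below $[y-v]^+$ with $v>1$ never induces the agent to sample project 2, and so guarantees at most $1$. Hence $V^{\mathrm{MDL}}\le1$.

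**Proposition 2(b).** The variable $\min\{y_i,r_i\}$ has mean $s_i$. It is nonnegative if $s_i\ge0$ and negative otherwise. Therefore $V^*\le W\le\sum_i[s_i]^+$. By Proposition 1 of DVX, debt at level $r_i$ guarantees at least $s_i$ whenever $s_i>0$. For a free project, this is the zero contract. The bound follows.

For sharpness, let project $i$ yield $\varepsilon^{-i}$ with probability $\varepsilon^i$ and zero otherwise, at cost $c>0$. Debt at level $z$ earns at most

$$z\sum_{i:\ \varepsilon^{-i}>z}\varepsilon^i\le\frac1{1-\varepsilon}$$

on $\mathcal A_0$. Under equity $\alpha y$, the agent can always secure $\alpha\,\mathbb E[\max_iy_i]-kc$. The principal is therefore guaranteed $(1-\alpha)(\mathbb E[\max_iy_i]-kc/\alpha)$. Letting $c$, then $\alpha$, then $\varepsilon$ tend to zero, this expression tends to $k$.

**Proposition 2(c).** Let $\mathcal B$ consist of the known projects with $r_i\ge W/2$. Pay $[y-r_i]^+$ on $S_i$ for $a_i\in\mathcal B$, and zero elsewhere. Then $K=0$ almost surely.

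Efficient search within $\mathcal B$ returns every paid prize that it samples, so it gives the agent zero and is optimal. Deleting the projects outside $\mathcal B$ lowers $Z$ by at most $W/2$. The principal thus earns at least $W/2$ on $\mathcal A_0$. Every paid prize also leaves her at least $W/2$, and (1) gives the bound.

For sharpness, use the example from part (a) with $b_2=1/\varepsilon$. Then $W=2-\varepsilon$, while (2) gives $V^*=1$. ∎
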